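# Sampling Constrained Asynchronous Identification: How to Sleep Through Other People's Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandar and Tchamkerten showed that a receiver waiting for a length-$n$ codeword, sent at a random time in a window of size $A=2^{\alpha n}$, loses neither rate nor delay by sampling a fraction $\omega(1/n)$ of the channel outputs. Their receiver sleeps through noise, but every codeword wakes it. We ask how many receivers can share the channel if each must also sleep through a message addressed to another, taking on average at most $q$ samples of it.

We consider one-shot communication with a randomized encoder and vanishing error probability. The channel is discrete and memoryless, with capacity $C>0$ and a usable idle symbol whose output has full support. For $q\to\infty$ and $\alpha>0$ below the synchronization threshold, we give a single-letter characterization of the tradeoff between payload rate, cost, sampling rate and the number $N$ of receivers. When $1\ll q\ll n$, the largest $N$ satisfies
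$$\log\log N=\log A+\log\log n+(C+o(1))\,q,$$
with no first-order penalty in payload rate, cost or delay. The term $\log A$ comes from averaging over the arrival time, and becomes $\log n$ if the guarantees must hold at every arrival time. The converses rest on a covering lemma that holds for all adaptive samplers simultaneously.

## I. Introduction

A battery-powered receiver wastes energy in two ways. It listens to an idle channel, and it listens to messages meant for other devices.

The first kind of waste is well understood. In the model of [2], a message arrives at a time $\nu$ uniform on $\{1,\dots,A\}$ and is sent as a codeword of length $n$, with $A$ exponential in $n$. The receiver does not know $\nu$ and sees noise outside the transmission. It was shown in [3] that any constant sampling rate is as good as full sampling. Chandar and Tchamkerten [1] lowered this to any rate $\omega(1/n)$, using a cascade of confirmation tests, and proved that rate $o(1/n)$ fails at linear delay.

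Their detector reacts to any codeword, so on a shared channel every receiver would read every message. The usual remedy is to start the message with an address. But a receiver that takes $q$ samples can read only $O(q)$ address bits, and in [1] the number $q$ of samples per codeword length grows arbitrarily slowly. This suggests the question: *how many receivers can be woken individually, if all the others must keep to their sampling budget?*

A receiver does not need to read the address. It only needs to test whether the address is its own. This is an identification problem in the sense of Ahlswede and Dueck [8], but with unknown timing and a decoder that sees little of the codeword. Under the assumptions of Section II we prove the following.

1. The achievable pairs of payload rate and address rate $\frac1n\log\log N$ have a single-letter description at every limiting sampling rate $\rho\in[0,1]$, provided $q\to\infty$.
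2. Any sampling rate $\omega(1/n)$ supports $n^{\omega(A)}$ receivers, at the payload rate, cost and delay of a single receiver that never sleeps. For $1\ll q\ll n$, each further sample adds asymptotically $C$ to $\log\log N$.
3. Asynchronism helps identification. Under full sampling and without a cost constraint, the largest address rate goes from $C$ up to the synchronization threshold as the asynchronism exponent grows.

As in [1], these statements average over the arrival time. We also solve the problem when the guarantees are required at each arrival time.

### Related works

The synchronization threshold was found in [4]. Second-order results for a single receiver appear in [5] and, under sampling constraints, in [6]. The case of many asynchronous transmitters is treated in [7]. Identification for wake-up signals under clock drift is studied in [18]. We know of no earlier capacity result that limits the number of samples taken by unaddressed receivers.

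Synchronous identification with full sampling has doubly exponential capacity $C$ [8], [10]. We use the seed-and-tag construction of [9], and the observation of Han and Verdú [10] that a uniform payload can serve as the seed. That common randomness increases identification capacity is classical [9], [11]. Here the arrival time supplies it, and the receiver obtains it from its clock without spending samples. The grid of start instants and the cascade of tests come from [1].

Our converses follow the resolvability method [12]. Truncating the channel against a fixed reference distribution is due to Watanabe [14], building on Steinberg [13], and covering by a Chernoff bound appears in [15]. These arguments approximate the output of one channel, whereas each of our receivers induces its own channel through its sampling strategy. The closest results with few queries concern sketches of low-order marginals of a database. There, uniform row sampling is essentially optimal and the scale $n\log n$ appears [16], [17]. We owe to Price [17] the idea of hiding a permutation in pairwise correlations. Those results involve no channel noise, and capacity plays no role in them.

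### Paper organization

Section II gives the model and the main results, Theorems 2–4. Section III states an auxiliary result, Theorem 5, on synchronous identification with few samples. Section IV proves Theorem 5 and then the main results.

## II. Main result: the number of receivers that can sleep

The channel $Q(y|x)$ is memoryless, with finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. Write $Q_x=Q(\cdot|x)$. We assume throughout that the idle symbol $\star$ belongs to $\mathcal X$ and that $Q_\star$ has full support. Symbol $x$ has cost $k(x)\in[0,\infty)$. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

For an input distribution $P$, let $I(P)$ be the mutual information, $k(P)$ the mean cost, and
$$J(P)=\sum_xP(x)D(Q_x\|Q_\star)=I(P)+D(PQ\|Q_\star).$$
The synchronization threshold is $\alpha^*=\max_xD(Q_x\|Q_\star)$.

At a time $\nu$, uniform on $[A]$ with $A=2^{\alpha n}$, the transmitter is given an address $i\in[N]$ and a payload $m$. The address is arbitrary but fixed. The payload is uniform on $[M]$ and independent of $\nu$. In the slots $[\nu,\nu+n)$ the transmitter sends a word that may depend on $(i,m,\nu)$ and on private coins. In all other slots the input is $\star$. As in [1], all terminals share a clock and there is no feedback.

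Receiver $j$ decides whether to sample each slot from its private coins and its earlier samples. Let $\mathcal S_j$ be the set of slots it samples. It may stop at a time $\tau_j$ and output an estimate $\hat m_j$. If it never stops, $\tau_j=\infty$. Only marginal laws matter, so we let all receivers face the same output sequence. We write $\mathbb P_i$ for probability when the address is $i$, and $\mathbb P_\star$ for probability under pure noise.

**Definition 1 (Code).** An $(n,M,N,\kappa,\rho,\varepsilon)$ code, with $N\ge2$, uses only words of cost at most $\kappa n$ and satisfies the following for all $i\ne j$.

1. *Delivery:* $\mathbb P_i(\nu\le\tau_i<\nu+n,\ \hat m_i=m)\ge1-\varepsilon$.
2. *No false wake-up:* $\mathbb P_i(\tau_j<\infty)\le\varepsilon$.
3. *Sampling:* for every integer $t$,
$$\mathbb E_\star|\mathcal S_j\cap[t,t+n)|\le\rho n,\qquad \mathbb E_i|\mathcal S_j\cap[\nu+t,\nu+t+n)|\le\rho n.$$

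Thus $n$ is the delay, and the addressee may read its own message in full. The new requirements are 2) and the second bound in 3). The first bound in 3) is a version in expectation of the constraint in [1]. By Markov's inequality it implies that constraint at any sampling rate of larger order.

**Definition 2 (Achievable rates).** Given $\alpha$, $\kappa$ and sampling rates $\rho_n\in(0,1]$, a pair $R,r\ge0$ is achievable if there are $(n,M_n,N_n,\kappa_n,\rho_n,\varepsilon_n)$ codes with $\varepsilon_n\to0$, $\limsup\kappa_n\le\kappa$, and
$$\liminf\tfrac1n\log M_n\ge R,\qquad \liminf\tfrac1n\log\log N_n\ge r.$$

We write $q=n\rho_n$. For comparison, we recall the single-receiver result.

**Theorem 1 (One receiver, [1], [2]).** *With $B$ payload bits and $A=2^{\beta B}$, $\beta>0$, the capacity per unit cost is*
$$\max_P\frac{\min\{I(P),\,J(P)/(1+\beta)\}}{k(P)}.$$
*It is achieved with asymptotically minimal delay at any sampling rate $\omega(1/B)$.*

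With $B=nR$ and $\beta=\alpha/R$, the numerator corresponds to the condition
$$R\le\min\{I(P),\,J(P)-\alpha\}.\tag{1}$$
Our first result describes all achievable pairs.

**Theorem 2 (Capacity region).** *Let $0<\alpha<\alpha^*$, $\rho_n\to\rho\in[0,1]$ and $n\rho_n\to\infty$. A pair $R,r\ge0$ is achievable if and only if there are input distributions $P,P'$ such that $\bar P=\rho P+(1-\rho)P'$ satisfies $k(\bar P)\le\kappa$ and*
$$R\le\min\{\rho I(P)+(1-\rho)I(P'),\ J(\bar P)-\alpha\},\tag{2}$$
$$r\le\min\{\alpha+\rho I(P),\ J(\bar P)\}.\tag{3}$$

Here $P$ is the composition of the part of the codeword that every receiver reads, and $P'$ that of the part read only by the addressee. We note three consequences.

First, for $\rho=0$ the region is a rectangle. The payload obeys the single-receiver condition (1), and $r\le\alpha$.

Second, with $R=0$ and no cost constraint, the largest address rate is
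$$\max_P\min\{\alpha+\rho I(P),\ \rho J(P)+(1-\rho)\alpha^*\}.$$
This is nondecreasing in $\alpha$, with limits $\rho C$ as $\alpha\to0$ and $\alpha^*$ as $\alpha\to\alpha^*$. Let $V$ denote the capacity-achieving output distribution. For $\alpha\le D(V\|Q_\star)$ the value is exactly $\alpha+\rho C$.

Third, for $0<\rho<1$ payload and addresses can conflict. Take a binary symmetric channel with $\star=0$, $k(x)=x$, $0<\kappa<1/2$ and small $\alpha$. By strict concavity of $I$, the largest $R$ requires $P=P'$, whereas $r$ increases when energy is moved from $P'$ to $P$.

The next theorem resolves the sparse regime on a much finer scale.

**Theorem 3 (Sparse sampling).** *Let $\alpha>0$, $\rho_n\to0$ and $q=n\rho_n\to\infty$. Every sequence of codes with sampling rates $\rho_n$ and $\varepsilon_n\to0$ satisfies*
$$\log\log N_n\le\log A+\log\log n+(C+o(1))\,q.\tag{4}$$
*If some $P$ has $k(P)<\kappa$ and $0\le R<\min\{I(P),J(P)-\alpha\}$, then equality is achieved by such codes with $M_n=2^{nR}$ and $\kappa_n=\kappa$.*

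The error term is $o(q)$ however slowly $q$ grows. The term $\log\log n$ is therefore significant when $q=O(\log\log n)$, a range that the multi-phase detector of [1] was designed to reach.

**Theorem 4 (Every arrival time).** *Suppose that the conditions of Definition 1 under $\mathbb P_i$ must hold given each value of $\nu$. Then Theorem 2 holds with (3) replaced by*
$$r\le\min\{\rho I(P),\ J(\bar P)-\alpha\},$$
*and Theorem 3 holds with $\log A$ replaced by $\log n$.*

Even in this case, any sampling rate $\omega(1/n)$ supports $n^{\omega(n)}$ receivers, which exceeds the number of input words.

## III. Sampling constrained identification

This section isolates the task of testing an address from few samples. Timing is known and there is no payload.

### A. Model

A key $h$, uniform on $[T]$, is known to all terminals. It will later be the index of the start instant.

**Definition 3.** An $(L,T,N,q,\theta)$ identification code assigns to each $(i,h)\in[N]\times[T]$ a random word in $\mathcal X^L$ and a randomized test. The test samples at most $q$ of the $L$ outputs, adaptively and in order of time, and then accepts or rejects. Averaged over $h$:

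- test $(i,h)$ rejects word $(i,h)$ with probability at most $\theta$;
- for $j\ne i$, test $(j,h)$ accepts word $(i,h)$ with probability at most $\theta$.

### B. Results

**Theorem 5 (Identification, sparse sampling).** *For every $\delta>0$ there are $c>0$ and $q_0$, depending only on $\delta$ and the channel, such that the following hold for all $T\ge1$ and $L\ge q\ge q_0$.*

1. *Every code with $\theta\le1/3$ has $\log N\le TL\log L\cdot2^{q(C+\delta)}$.*
2. *Some code with $\theta=2^{-cq}$ has $\log N\ge TL\log L\cdot2^{q(C-\delta)}$. Moreover, each of its tests accepts pure noise with probability at most $\theta$.*

The case $T=1$, $q=L$ gives the identification capacity of [8]. At the other extreme, a large *constant* number of samples suffices to test among $2^{\Theta(L\log L)}$ addresses without a key, and no more.

## IV. Proofs

### Standard facts

Besides the inequalities of Bernstein, Hoeffding and McDiarmid, we use three facts. For the first two see [19].

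(a) At any rate below $I(P)$ there are codes of constant composition $P$ whose maximal error probability is exponentially small in the length.

(b) $D(Q_x\|V)\le C$ for all $x$. In particular, $V$ has full support.

(c) Let $\mathcal A$ be a random subset of a finite range of slots. Suppose the event $\{s\in\mathcal A\}$ is determined by $\nu$, the inputs, the coins and the outputs before $s$. For a bounded function $g$, put $\bar g(x)=\sum_yQ(y|x)g(x,y)$. Orthogonality of martingale differences gives
$$\mathbb E\Big(\sum_{s\in\mathcal A}\big[g(X_s,Y_s)-\bar g(X_s)\big]\Big)^2\le\|g\|_\infty^2\,\mathbb E|\mathcal A|.\tag{5}$$
Pairs with $Q(y|x)=0$ never occur and are ignored.

### About rounding

Lengths, code sizes and ratios such as $A/n$ are treated as integers. An incomplete last block of arrival times has probability at most $n/A$ and affects none of the estimates.

### A. Proof of Theorem 5: Converse

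Consider a window of $L\ge2$ slots with input $X\sim\mu$. An *observer* samples the window adaptively, using side randomness independent of $X$ and of the channel noise in the window. It then accepts or rejects, and we call the acceptance event $\mathcal E$. Its *path* is the list $w=((s_1,y_1),\dots,(s_l,y_l))$ of sampled slots and outputs. The observer is *$b$-bounded* if it accepts only paths with $l\le b$.

A *reference* $G$ is the law of a $\mathcal Y$-valued process that gives positive probability to every finite string. Put
$$G(w)=G(y_1,\dots,y_l),\qquad Q(w|x)=\prod_{v=1}^lQ(y_v|x_{s_v}),\qquad \imath=\log\frac{Q(W|X)}{G(W)},$$
where $W$ is the random path. Let $G(\mathcal E)$ be the acceptance probability when the successive samples are drawn from $G$.

**Lemma 1.** *Fix $G$, $b\ge1$, $U\ge1$, $\gamma\ge\log U$ and $\eta\in(0,1)$. Every distribution on $\mathcal X^L$ can be assigned a sketch of at most*
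$$c_0\,\eta^{-2}\,b\,L\log L\cdot2^\gamma/U\tag{6}$$
*bits, where $c_0$ depends only on the alphabets, with the following property. If $\mu$ and $\mu'$ have the same sketch, then every $b$-bounded observer satisfies*
$$\mathbb P_\mu(\mathcal E,\ \imath\le\gamma)\le\mathbb P_{\mu'}(\mathcal E)+2\eta\,(1+U\,G(\mathcal E)).\tag{7}$$

We first deduce the converse. Let $G$ be i.i.d. $V$, and take $b=q$, $U=1$, $\eta=1/q$ and $\gamma=qC+q^{2/3}$. By (b), (5) and Chebyshev's inequality, $\mathbb P(\imath>\gamma)=O(q^{-1/3})$ for every word and every test.

Label each address by the sketches of its $T$ word distributions. Suppose that $i\ne j$ have the same label. Applying (7) to test $(i,h)$ and averaging over $h$ gives
$$\tfrac23-O(q^{-1/3})\le\tfrac13+\tfrac4q,$$
which is false for large $q$. The labels are therefore distinct, and $\log N\le c_0\,q^3\,TL\log L\cdot2^\gamma$. This proves Claim 1. ∎

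*Proof of Lemma 1.* For a path $w$ define
$$f(x,w)=\frac{Q(w|x)}{G(w)}\,\mathbf 1\Big\{\frac{Q(w|x)}{G(w)}\le2^\gamma\Big\},\qquad f_\mu(w)=\mathbb E_\mu f(X,w).$$
Draw $K$ independent words from $\mu$, and let $\hat f(w)$ be the average of $f(\cdot,w)$ over them. The summands lie in $[0,2^\gamma]$ and have variance at most $2^\gamma f_\mu(w)$. Bernstein's inequality gives
$$\mathbb P\big(|\hat f(w)-f_\mu(w)|>\eta(U+f_\mu(w))\big)\le2\exp\Big(-\frac{K\eta^2U}{3\cdot2^\gamma}\Big).$$

There are at most $\Gamma=(L|\mathcal Y|+1)^b$ paths of length at most $b$. Take $K=\lceil3\eta^{-2}2^\gamma U^{-1}\ln(3\Gamma)\rceil$. By the union bound, some $K$-tuple satisfies $|\hat f-f_\mu|\le\eta(U+f_\mu)$ on all these paths. This tuple is the sketch of $\mu$. Its length $KL\lceil\log|\mathcal X|\rceil$ is bounded by (6).

The function $\hat f$ depends only on the tuple. So if $\mu$ and $\mu'$ have the same sketch, then on all these paths
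$$f_\mu(w)\le f_{\mu'}(w)+\eta\big(2U+f_\mu(w)+f_{\mu'}(w)\big).\tag{8}$$
Let $p(w)$ be the probability, over the side randomness, that the observer samples exactly the slots of $w$ and accepts when it is fed the outputs listed in $w$. Given input $x$, it accepts with path $w$ with probability $p(w)Q(w|x)$. Hence
$$\sum_wp(w)G(w)=G(\mathcal E),\qquad \sum_wp(w)G(w)f_\mu(w)=\mathbb P_\mu(\mathcal E,\ \imath\le\gamma)\le1.$$
Multiplying (8) by $p(w)G(w)$ and summing gives (7). ∎

### B. Proof of Theorem 5: Achievability

We need a Gilbert–Varshamov bound.

**Lemma 2.** *Let $0<\theta<1$ and $\theta F\ge e$. There are at least $(\theta F/e)^{\lceil\theta\Lambda\rceil}$ functions $[\Lambda]\to[F]$, any two of which agree on less than a fraction $\theta$ of $[\Lambda]$.*

*Proof.* Let $v=\lceil\theta\Lambda\rceil$. At most $\binom\Lambda vF^{\Lambda-v}\le(e/(\theta F))^vF^\Lambda$ functions agree with a given one in $v$ or more places. Choose the functions greedily. ∎

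Fix $\zeta\in(0,1/4)$ with $(1-3\zeta)C-\zeta>C-\delta$. Put $d=\zeta L$ and $b=\zeta q$. Implied constants below depend only on $\zeta$ and the channel.

**Ingredients.** By (a), there is a seed code of length $(1-2\zeta)q$ with $Z=2^{(1-3\zeta)qC}$ words and error probability $2^{-\Omega(q)}$.

At most $d!/(d/4)!$ permutations of $[d]$ agree with a given one in $d/4$ or more places. A greedy choice therefore gives a set $\Pi$ of $F=(d/4)!$ permutations, any two of which agree in fewer than $d/4$ places.

Lemma 2 gives functions $\phi_i:[T]\times[Z]\to\Pi$, $i\in[N]$, any two of which agree on less than a fraction $2^{-\zeta q}$ of their domain. For $L\ge q\ge q_0$ we have $\log(2^{-\zeta q}F/e)\ge(\zeta/5)L\log L$. Hence
$$\log N\ge2^{-\zeta q}\,TZ\cdot\tfrac\zeta5L\log L\ge TL\log L\cdot2^{q(C-\delta)}.$$

Finally, since $C>0$, there are inputs $a_+,a_-$ with different output distributions. Choose $g:\mathcal Y\to\mathbb R$ with mean $+1$ under $Q_{a_+}$ and mean $-1$ under $Q_{a_-}$. An affine function of a suitable indicator will do. A sign $\pm1$ is sent as $a_\pm$.

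**Words.** To send $(i,h)$, draw a uniform seed $z\in[Z]$ and independent uniform signs $\xi_1,\dots,\xi_d$. Let $\pi=\phi_i(h,z)$. Send the seed codeword, followed by the two blocks
$$(\xi_1,\dots,\xi_d),\qquad(-\xi_{\pi(1)},\dots,-\xi_{\pi(d)}),$$
and pad with $\star$. The word fits because $(1-2\zeta)q+2d\le L$. Denote the outputs of the two blocks by $Y'$ and $Y''$.

**Tests.** Test $(j,h)$ decodes the seed to $\hat z$ and sets $\pi'=\phi_j(h,\hat z)$. It draws a uniform $b$-subset $\mathcal B\subseteq[d]$, and samples $Y'$ on $\pi'(\mathcal B)$ and $Y''$ on $\mathcal B$. It accepts if
$$\Sigma=-\sum_{v\in\mathcal B}g(Y'_{\pi'(v)})\,g(Y''_v)\ \ge\ 3b/4.$$
It takes $(1-2\zeta)q+2b=q$ samples.

**Error probability.** Condition on $\pi,\pi',\mathcal B$. Then
$$\mathbb E\,\Sigma=\sum_{v\in\mathcal B}\mathbb E\,\xi_{\pi'(v)}\xi_{\pi(v)}=|\{v\in\mathcal B:\pi(v)=\pi'(v)\}|.$$
Represent each output as a function of its input and an independent noise variable. Then $\Sigma$ depends on at most $2b$ signs and $2b$ noise variables, each of which affects at most two terms. By McDiarmid's inequality, $|\Sigma-\mathbb E\Sigma|<b/4$ except with probability $2^{-\Omega(q)}$.

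If $\pi'=\pi$, the mean is $b$. If $\pi'\ne\pi$, the mean is at most $b/2$, except with probability $e^{-b/8}$ over $\mathcal B$, by Hoeffding's inequality for sampling without replacement. So the test correctly decides whether $\pi'=\pi$, except with probability $2^{-\Omega(q)}$.

When the seed is decoded correctly, $\pi'=\phi_j(h,z)$. This equals $\pi$ always if $j=i$, and with probability less than $2^{-\zeta q}$ over $(h,z)$ if $j\ne i$. On pure noise, $\Sigma$ has mean $-b\,(\mathbb E_{Q_\star}g)^2\le0$ for every key, and the same concentration applies. All three error probabilities are thus $2^{-\Omega(q)}$. ∎

### C. Discussion

It is tempting to prove the converse by approximating each word distribution for each receiver and taking a union bound over receivers. That requires sketches of more than $\log N$ bits, and the counting argument then gives nothing. Lemma 1 takes the union bound over paths instead. The logarithm of their number is only $O(q\log L)$, and every adaptive test is a nonnegative combination of paths. Up to factors $2^{o(q)}$, a sketch consists of $2^{qC}\log L$ words of length $L$. The construction matches this count: the seed provides the factor $2^{qC}$ and the permutation provides $L\log L$.

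One such test is not enough for our asynchronous scheme. A false acceptance has probability up to $2^{-cq}$ and makes the receiver read about $n$ symbols, which may exceed its budget when $q\ll\log n$. We therefore use a cascade as in [1], with a complete identification code in each phase.

### D. Proof of Theorem 3

#### 1) Converse

Fix $\delta>0$ and split $[A]$ into $A/n$ blocks $[t,t+n)$. Given address $i$ and the block containing $\nu$, let $\mu_{i,t}$ be the law of the input on the window $[t,t+2n)$.

Regard receiver $j$ as an observer of this window, whose side randomness consists of its coins and the noise before $t$. Let $\mathcal E$ be the event that it takes at most $q^2$ samples in the window and has not stopped by the end of the window. The window lies in $[\nu-n,\nu+2n)$. Averaging over blocks, Definition 1 and Markov's inequality give, for $i\ne j$,
$$\mathbb P_j(\mathcal E)\le\varepsilon_n,\qquad\mathbb P_i(\mathcal E)\ge1-\varepsilon_n-3/q.\tag{9}$$

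For integers $0\le u\le v\le q^2$, consider the product law under which samples number $u+1,\dots,v$ have distribution $V$ and all others have distribution $Q_\star$. Let $G$ be the uniform mixture of these laws. The samples taken in $[\nu,\nu+n)$ are consecutive in the path, and all other samples have input $\star$. So on $\mathcal E$,
$$\imath\le\sum_{s\in\mathcal S_j\cap[\nu,\nu+n)}\log\frac{Q(Y_s|X_s)}{V(Y_s)}+2\log(q^2+1).$$

Under $\mathbb P_i$ the sum has at most $q$ terms on average. It therefore has at most $(1+\delta)q$ terms with probability at least $\delta/(1+\delta)$. By (b) and (5), the probability that it exceeds $C$ times its number of terms by more than $q^{2/3}$ is $O(q^{-1/3})$. With $\gamma=(1+\delta)qC+2q^{2/3}$, we obtain
$$\mathbb P_i(\mathcal E,\ \imath\le\gamma)\ge\frac{\delta}{1+\delta}-o(1),\tag{10}$$
uniformly over $i\ne j$.

Label address $i$ by the sketches of all $\mu_{i,t}$, with $L=2n$, $b=q^2$, $U=1$ and $\eta=1/q$. If $i\ne j$ had the same label, then (7) and (9) would bound the left side of (10) by $\varepsilon_n+4/q$. So for large $n$ the labels are distinct, and
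$$\log N_n\le\frac An\cdot c_0\,q^4\cdot2n\log(2n)\cdot2^\gamma.$$
Since $\delta$ is arbitrary, (4) follows. ∎

#### 2) Achievability

Fix a small $\delta\in(0,C)$ with $1/\delta$ an integer. The frame structure and error analysis below will be used again for Theorem 2.

**Frames.** Let $\Delta=\delta n$ and $T=A/\Delta$. The start instants are the multiples of $\Delta$. The first $\delta^2n$ slots from each start instant form a *header zone*.

The transmitter sets $h=\lceil\nu/\Delta\rceil$, which is uniform on $[T]$. It is idle outside the frame $[h\Delta,\,h\Delta+n-\Delta)$, which lies in $[\nu,\nu+n)$. The first header zone of the frame carries the header, and the other header zones are left idle. The remaining $n'=(1-\delta)^2n$ slots form the body.

The header begins with a preamble of $\sqrt q$ copies of a symbol $a$ with $Q_a\ne Q_\star$. The body carries the payload, using a code with $M$ words of constant composition $\bar P$ and vanishing error probability. We require
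$$\alpha n+\log M\le n'J(\bar P)-\Omega(n).\tag{11}$$
Every transmitted word then costs at most $n\big(k(\bar P)+2\delta\max_xk(x)+o(1)\big)$. For Theorem 3 we take $\bar P=P$ and $M=2^{nR}$. For small $\delta$ the body code exists by (a), condition (11) holds, and the cost is at most $\kappa n$.

**Sampling and decoding.** For each $h'\in[T]$, a receiver runs an *attempt* that proceeds as if a frame began at $h'\Delta$. The attempt performs the following steps and is abandoned at the first rejection.

1. *Preamble test.* Sample the $\sqrt q$ preamble slots and test $Q_a$ against $Q_\star$, with both error probabilities $2^{-\Omega(\sqrt q)}$.
2. *Address test.* This is specified below.
3. *Final test.* Read the body and decode it to a codeword $\hat x$. Stop and output the corresponding payload if
$$\sum_{s\in\text{body}}\log\frac{Q(Y_s|\hat x_s)}{Q_\star(Y_s)}\ge n'J(\bar P)-n^{2/3}.$$

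Attempts run concurrently, and a slot is sampled if some attempt asks for it. In the analysis we let all attempts continue after a stop, which can only increase the sample count.

Call attempt $h'=h$ *aligned*. Every other attempt finds pure noise in its header zone. Any $n$ consecutive slots meet at most $2/\delta$ attempts.

**Error probability.** An attempt that does not meet the transmitted frame sees only noise. By Markov's inequality and a union bound over codewords, it stops with probability at most $M2^{-n'J(\bar P)+n^{2/3}}$. This is $o(1/A)$ by (11). Each of the at most $2/\delta$ other unaligned attempts passes the preamble test with probability $o(1)$. So, with probability $1-o(1)$, no unaligned attempt of a given receiver stops.

By Chebyshev's inequality, the aligned final test accepts and gives the correct payload with probability $1-o(1)$. Conditions 1) and 2) therefore hold provided that the aligned address test accepts for receiver $i$, and rejects for receiver $j\ne i$, with probability $1-o(1)$ uniformly in $i,j$.

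**Address test.** Put
$$q_l=2^{l-1}(1-\delta)q,\qquad L_l=2^{-l-1}\delta^2n,$$
and let $\ell\ge1$ be the first index with $q_\ell\ge\log^2n$. For large $n$ and all $l\le\ell$,
$$q_0\le q_l\le L_l,\qquad\log L_l\ge\tfrac12\log n.$$
Indeed, if $\ell=1$ this follows from $q\to\infty$ and $q=o(n)$. If $\ell>1$, then $q_\ell\le2\log^2n$ and $2^\ell\le4\log^2n$.

For each $l\le\ell$, take an $(L_l,T,N^{(l)},q_l,2^{-cq_l})$ code from Theorem 5. Since $TL_l=2^{-l-1}\delta A$,
$$\log N^{(l)}\ge2^{-l-2}\,\delta A\log n\cdot2^{q_l(C-\delta)}.$$
For large $q$ this bound increases with $l$. All $\ell$ codes thus accommodate a common set of $N$ addresses with
$$\log N\ge\tfrac\delta8\,A\log n\cdot2^{(1-\delta)(C-\delta)q}.\tag{12}$$

After the preamble, the header contains the words $(i,h)$ of these codes, in order. They fit because $\sqrt q+\sum_lL_l\le\delta^2n$. In attempt $h'$, receiver $j$ applies the tests $(j,h')$ in turn until one rejects. Since $\sum_l2^{-cq_l}=o(1)$, the aligned address test has the required property.

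**Sampling rate.** Consider an unaligned attempt, or the aligned attempt of a receiver $j\ne i$. It goes beyond phase $l$ only if test $l$ accepts, which has probability at most $2^{-cq_l}$. For the aligned attempt this probability is averaged over $h$. For the others it holds given $\nu$. The expected number of samples after phase 1 is therefore at most
$$\sum_{l<\ell}2^{-cq_l}\,2q_l+2^{-cq_\ell}\,n=o(1).$$

The aligned attempt of $j$ thus takes at most $\sqrt q+(1-\delta)q+o(1)$ samples on average. An unaligned attempt, or any attempt under $\mathbb P_\star$, takes at most
$$\sqrt q+2^{-\Omega(\sqrt q)}q+o(1)=O(\sqrt q).$$
Each expectation in condition 3) is then at most $(1-\delta)q+O(\sqrt q/\delta)$, which is less than $q$ for large $n$.

Letting $\delta\to0$ slowly enough in (12) gives equality in (4). ∎

### E. Proof of Theorem 2

#### 1) Converse

Consider codes achieving $(R,r)$, and fix $\delta\in(0,1)$. Let $G_0$ be the mixture of all i.i.d. laws on $\mathcal Y$ under the uniform prior. For each length it gives equal mass to all types, so
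$$G_0(y^l)\ge(l+1)^{-|\mathcal Y|}\,2^{-lH(\text{type of }y^l)}.\tag{13}$$

We work under $\mathbb P_i$, for a pair $i\ne j$ chosen below. Let $\mathcal S=\mathcal S_j\cap[\nu,\nu+n)$, let $\mathcal S'$ be the rest of this interval, and let $\lambda=|\mathcal S|/n$. Let $P$ and $P'$ be the random input types on $\mathcal S$ and $\mathcal S'$, chosen arbitrarily if the set is empty. Put $\bar P=\lambda P+(1-\lambda)P'$ and
$$\imath_1=\log\frac{Q(Y_{\mathcal S}|X_{\mathcal S})}{G_0(Y_{\mathcal S})},\qquad \imath_2=\log\frac{Q(Y_{\mathcal S'}|X_{\mathcal S'})}{G_0(Y_{\mathcal S'})},\qquad \imath_\star=\sum_{s=\nu}^{\nu+n-1}\log\frac{Q(Y_s|X_s)}{Q_\star(Y_s)}.$$
The estimates in the next two steps are uniform in $i,j$.

**Upper bounds.** Apply (5) to indicator functions. With probability $1-o(1)$, each pair $(x,y)$ occurs in $\mathcal S$ a number of times within $n^{2/3}$ of $n\lambda P(x)Q(y|x)$, and similarly for $\mathcal S'$. The function $v\mapsto\sum_yv_y\log(\|v\|_1/v_y)$ is uniformly continuous on sub-probability vectors. Together with (13), this shows that with probability $1-o(1)$,
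$$\frac{\imath_1}n\le\lambda I(P)+\delta,\qquad\frac{\imath_2}n\le(1-\lambda)I(P')+\delta,\qquad\frac{\imath_\star}n\le J(\bar P)+\delta.\tag{14}$$

**Payload.** Let $\mathcal D$ be the delivery event in condition 1). Condition on $\nu$, the outputs before $\nu$, and the coins of receivers $i$ and $j$. The payload remains uniform.

Under this conditioning, $G_0(y_{\mathcal S})G_0(y_{\mathcal S'})$ is a probability distribution on $\mathcal Y^n$. Indeed, each slot is assigned to one of two sequential predictors on the basis of earlier outputs. The decoding sets of receiver $i$ for different payloads are disjoint, so for any $\gamma$,
$$\mathbb P_i(\mathcal D,\ \imath_1+\imath_2\le\gamma)\le2^\gamma/M_n.$$
A change of measure to pure noise gives
$$\mathbb P_i(\mathcal D,\ \imath_\star\le\gamma)\le\frac{2^\gamma}{M_nA}\sum_{m,t}\mathbb P_\star(t\le\tau_i<t+n,\ \hat m_i=m)\le\frac{n2^\gamma}{M_nA}.\tag{15}$$
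Hence, with probability $1-o(1)$,
$$\imath_1+\imath_2>\log M_n-\delta n,\qquad\imath_\star>\log M_n+(\alpha-\delta)n.\tag{16}$$

**Addresses.** If $r\le\alpha$, choose any pair $i\ne j$ and skip this step, since (2) then implies (3). Otherwise assume $\delta<r-\alpha$.

Let $\mu_{i,t}$ be the law of the transmitted word given address $i$ and $\nu=t$. Form two sketches of it, both with $L=b=n$ and $\eta=1/n$:

- one with $G=G_0$, $U=1$ and $\gamma_1=n(r-\alpha-\delta)$;
- one with $G$ i.i.d. $Q_\star$, $U=A/n$ and $\gamma_2=n(r-\delta)$.

By (6), the $2A$ sketches of an address take $n^{O(1)}2^{n(r-\delta)}$ bits in total. This is less than $\log N_n$ for large $n$. We may therefore choose $i\ne j$ that share all their sketches.

For the first sketch, let the observer be receiver $j$, accepting if $\tau_j\ge t+n$. Averaging (7) over $t$ gives
$$\mathbb P_i(\tau_j\ge\nu+n,\ \imath_1\le\gamma_1)\le\mathbb P_j(\tau_j\ge\nu+n)+4/n\le\varepsilon_n+4/n.$$

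For the second sketch, let the observer read the whole window and accept if receiver $i$ would stop in it. Then $G(\mathcal E)=\mathbb P_\star(t\le\tau_i<t+n)$, whose average over $t$ is at most $n/A=1/U$. So (7) gives
$$\mathbb P_i(\nu\le\tau_i<\nu+n,\ \imath_\star\le\gamma_2)\le\mathbb P_j(\tau_i<\infty)+4/n\le\varepsilon_n+4/n.$$

Both acceptance events have $\mathbb P_i$-probability at least $1-\varepsilon_n$. Thus, with probability $1-o(1)$,
$$\imath_1>n(r-\alpha-\delta),\qquad\imath_\star>n(r-\delta).\tag{17}$$

**Sampling rate.** By condition 3) and Markov's inequality, $\lambda\le\rho_n+\delta$ with probability at least $\delta/2$. For large $n$, some realization therefore satisfies this bound together with (14), (16) and, if $r>\alpha$, (17). It also has $k(\bar P)\le\kappa_n$.

Let $n\to\infty$ and then $\delta\to0$. By compactness, we obtain $\lambda\le\rho$ and $P,P'$ that satisfy the cost constraint, (2) and (3), with $\lambda$ in place of $\rho$. If $\lambda<\rho$, replace $P$ by
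$$\tilde P=\frac{\lambda P+(\rho-\lambda)P'}{\rho}.$$
Then $\rho\tilde P+(1-\rho)P'=\bar P$, and concavity gives $\rho I(\tilde P)\ge\lambda I(P)+(\rho-\lambda)I(P')$. So $(\tilde P,P')$ satisfies the conditions of the theorem. ∎

#### 2) Achievability

By a diagonal argument, the set of achievable triples $(R,r,\kappa)$ is closed. Since $R\ge0$, condition (2) gives $J(\bar P)\ge\alpha$. As $\alpha<\alpha^*$ and $C>0$, an arbitrarily small perturbation of $P,P'$ gives $J(\bar P)>\alpha$ and $I(P),I(P')>0$. By continuity we may assume these inequalities.

If $\rho=0$, the claim now follows from Theorem 3 applied to $P'$. Let $\rho>0$, and put
$$R_1=\min\{\rho I(P),\ J(\bar P)-\alpha\},\qquad R_2=\min\{(1-\rho)I(P'),\ J(\bar P)-\alpha-R_1\}.$$
The right sides of (2) and (3) are $R_1+R_2$ and $\alpha+R_1$, respectively.

**Codewords.** Fix $\zeta\in(0,1)$ and use the frames of Section IV-D. The payload is a pair $(m_1,m_2)\in[M_1]\times[M_2]$, where $M_v=2^{(1-\zeta)R_vn}$. The first $\rho n'$ body slots carry $m_1$ with composition $P$, and the others carry $m_2$ with composition $P'$. For $\delta$ small enough, these codes exist by (a), or trivially if $M_2=1$. Condition (11) also holds for small $\delta$, because $\alpha+(1-\zeta)(R_1+R_2)<J(\bar P)$.

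After the preamble, the header carries a tag $\phi_i(h,m_1)\in[F]$, with $F=2^{C\sqrt n/2}$, in a code of length $\sqrt n$ and vanishing error probability. The functions $\phi_i$ come from Lemma 2 with $\Lambda=TM_1$ and $\theta=1/n$. Their number satisfies $\log N\ge\lceil TM_1/n\rceil$ for large $n$. The address rate is thus at least $\alpha+(1-\zeta)R_1$.

**Address test.** In attempt $h'$, receiver $j$ decodes the tag and $m_1$. It accepts if the decoded tag equals $\phi_j(h',\hat m_1)$. The pair $(h,m_1)$ is uniform, so the aligned test accepts with probability $1-o(1)$ if $j=i$, and with probability $o(1)$ otherwise. Conditions 1) and 2) follow as in Section IV-D.

**Sampling rate.** The aligned attempt of $j\ne i$ takes at most $\rho n'+o(n)$ samples on average. Any other attempt takes $o(n)$, since it passes the preamble test with probability $o(1)$. Each expectation in condition 3) is then at most $\rho(1-\delta)^2n+o(n)$, which is less than $\rho_nn$ for large $n$.

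Letting $\delta\to0$ and then $\zeta\to0$ completes the proof. ∎

### F. Proof of Theorem 4

**Achievability.** Keep the frames but remove the key from the address tests. That is, apply Theorem 5 with a single key, and use tags $\phi_i(m_1)$. The randomness of $\nu$ was used only through the key, so all estimates now hold given $\nu$. The lower bounds on $\log N$ lose the factor $T=A/(\delta n)$, which gives the stated values.

**Converse for Theorem 3.** The conditions of Definition 1 now hold given that $\nu$ lies in the first block. The argument of Section IV-D shows that the sketches for this block alone are distinct. This removes the factor $A/n$.

**Converse for Theorem 2.** By averaging, each address $i$ has a time $t_i\in[A]$ with
$$\mathbb P_\star(t_i\le\tau_i<t_i+n)\le n/A.$$
Run the argument of Section IV-E given $\nu=t_i$. The final bound in (15) holds by the choice of $t_i$, so (14) and (16) are unchanged. If $r=0$, the address bound follows from (2), and any pair $i\ne j$ will do.

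If $r>0$, take $\delta<r$. Label address $i$ by $t_i$ and the two sketches of $\mu_{i,t_i}$, now with $\gamma_1=n(r-\delta)$ and $\gamma_2=n(r+\alpha-\delta)$. A label takes $\alpha n+n^{O(1)}2^{n(r-\delta)}$ bits, which is less than $\log N_n$ for large $n$. So some $i\ne j$ share a label, and in particular $t_i=t_j$. The two applications of (7) at this common time give (17) with $r+\alpha$ in place of $r$. The last step is unchanged. ∎

## V. Conclusion

At the sampling rates that Chandar and Tchamkerten found sufficient for sleeping through noise, a receiver can also sleep through a message addressed to any one of $n^{\omega(A)}$ others, with no first-order loss in rate, cost or delay. The arrival time, the samples and the choice of where to sample contribute the factors $A/n$, $2^{(C+o(1))q}$ and $n\log n$ to $\log N$, and the converse shows that nothing more is available.

These results concern a single message. A receiver that must avoid false wake-ups over exponentially many foreign messages needs a positive error exponent in condition 2), and we have not determined the region under that requirement.

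## References

[1] V. Chandar and A. Tchamkerten, "Sampling constrained asynchronous communication: How to sleep efficiently," arXiv:1501.05930.

[2] V. Chandar, A. Tchamkerten, and D. Tse, "Asynchronous capacity per unit cost," *IEEE Trans. Inf. Theory*, 2013.

[3] A. Tchamkerten, V. Chandar, and G. Caire, "Energy and sampling constrained asynchronous communication," *IEEE Trans. Inf. Theory*, 2014.

[4] V. Chandar, A. Tchamkerten, and G. Wornell, "Optimal sequential frame synchronization," *IEEE Trans. Inf. Theory*, 2008.

[5] Y. Polyanskiy, "Asynchronous communication: Exact synchronization, universality, and dispersion," *IEEE Trans. Inf. Theory*, 2013.

[6] L. Li and A. Tchamkerten, "Second order asymptotics for communication under strong asynchronism," arXiv:1710.07025.

[7] S. Shahi, D. Tuninetti, and N. Devroye, "The strongly asynchronous massive access channel," arXiv:1807.09934.

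[8] R. Ahlswede and G. Dueck, "Identification via channels," *IEEE Trans. Inf. Theory*, 1989.

[9] R. Ahlswede and G. Dueck, "Identification in the presence of feedback: A discovery of new capacity formulas," *IEEE Trans. Inf. Theory*, 1989.

[10] T. S. Han and S. Verdú, "New results in the theory of identification via channels," *IEEE Trans. Inf. Theory*, 1992.

[11] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part II: CR capacity," *IEEE Trans. Inf. Theory*, 1998.

[12] T. S. Han and S. Verdú, "Approximation theory of output statistics," *IEEE Trans. Inf. Theory*, 1993.

[13] Y. Steinberg, "New converses in the theory of identification via channels," *IEEE Trans. Inf. Theory*, 1998.

[14] S. Watanabe, "Minimax converse for identification via channels," arXiv:2011.14741.

[15] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, 2002.

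[16] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman, "Space lower bounds for itemset frequency sketches," arXiv:1407.3740.

[17] E. Price, "Optimal lower bound for itemset frequency indicator sketches," preprint, 2014.

[18] G. Elmas and J. Nötzel, "Energy-efficient satellite wake-up via bosonic identification: The role of synchronization," arXiv:2606.08845.

[19] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
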